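# The Limits of Label-Free Correction for Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novello and Tonello correct their $f$-PML objective functions for uniform off-diagonal label noise by subtracting a term that does not involve the labels. In this paper, we determine how far such label-free corrections can be extended. To recover the clean network, their noise model cannot be enlarged. To recover the Bayes classifier, it can: an invertible transition matrix $N$ can be corrected to arbitrary accuracy if and only if the identity permutation is a maximum-weight assignment of $N^{-1}$. The impossibility holds for every loss that is smallest at the predicted class, with any architecture and any label-independent regularizer, even when $N$ is known. There is a sharp threshold at noise rate $1/2$. Below it, every transition matrix has a smooth concave correction. Just above it, the accuracy can be nearly $0$ while the Bayes accuracy is nearly $1$, although $N$ is invertible and each diagonal entry is the largest in its row and column.

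## I. Introduction

Training labels are often wrong, and one of the cheapest remedies is to change the objective function. Many methods do so with a term that depends only on the network's output, and they keep the argmax of that output as the prediction.

For $f$-divergence based posterior maximization learning ($f$-PML) [2], Novello and Tonello [1] show that such a term cancels uniform off-diagonal noise exactly. That model has $K$ parameters for $K$ classes, whereas a general transition matrix has $K(K-1)$. It excludes the usual asymmetric benchmarks, which are left uncorrected in [1].

In this paper, we ask which transition matrices a better label-free term could handle. The key contributions are:

- We characterize these matrices through an assignment problem, and we bound the best achievable excess error from both sides. The lower bound also covers the standard robust losses and all label-independent regularizers.
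- We give a concave correction for all noise rates below $1/2$, and an example in which every such method fails just above $1/2$.
- We identify exactly when the clean network can be recovered, and when the classes can be corrected one at a time.

All statements concern population objectives and a known transition matrix.

## II. Related Work

**Objective function correction.** Backward and forward correction [3], [4] handle any invertible $N$ by changing how the loss depends on the label. In [5], the prediction rule is changed instead. Label smoothing [6], peer losses [7], confidence regularization [8] and the correction in [1] add a term that ignores the label of the current sample. Their guarantees are sufficient conditions for particular noise models or data distributions.

**Robust objective functions.** Symmetric [9], active passive [10], asymmetric [11] and target-separated [12] losses do not use $N$. Their guarantees for non-symmetric noise typically assume deterministic clean labels and a dominant diagonal. In [13], the authors characterize when noise leaves the Bayes classifier unchanged. Dominance is the exact condition for deterministic labels, and symmetric noise is needed for general posteriors.

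**Impossibility and calibration.** The negative results in [14] and [15] rely on unknown noise rates and on linear models, respectively. Calibration with an unrestricted prediction rule is studied in [16], and argmax prediction for max-margin losses in [17]. Smooth convex losses with linear regret bounds are constructed in [18].

## III. Label-Free Correction of Label Noise

Sec. III-A gives the definitions. Secs. III-B and III-C delimit the two approaches of [1]. Sec. III-D contains the main characterization, and Sec. III-E the threshold. Sec. III-F compares the results with earlier work. The proofs are in the Appendix.

### A. Preliminaries

Let $\Delta$ be the probability simplex on $[K]$, $\mathbf u_i$ the $i$-th one-hot vector, and $\mathbf 1$ the all-ones vector. The transition matrix is $N_{ij}=\mathbb P(Y_\eta=j\mid Y=i)$, and $1-N_{ii}$ is the noise rate of class $i$. A clean posterior $p\in\Delta$ gives the noisy posterior $q=N^\top p$.

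We assume that $N$ is invertible. Otherwise, two posteriors $\mathbf 1/K\pm w$ with no common mode give the same $q$, and no method succeeds. We write $M=N^{-1}$, so that $p=M^\top q$ and $M\mathbf 1=\mathbf 1$.

At one input, $f$-PML maximizes

$$\langle q,T\rangle-\Psi(T) \tag{1}$$

over the output $T$, with $\Psi(T)=\sum_j f^*(T_j)$, and predicts an index of a largest entry of $T$. Without noise, the maximizer is $f'(p)$, evaluated entrywise. For uniform off-diagonal noise,

$$N=\lambda I+\mathbf 1e^\top,\qquad \lambda=1-\textstyle\sum_j e_j>0, \tag{2}$$

the correction in [1] replaces $\Psi$ by $\lambda\sum_j f^*(T_j)+\langle e,T\rangle$.

A *label-free correction* is (1) with an arbitrary real function $\Psi$, which may depend on $N$. Our constructions are stated on $\mathbb R^K$, but their maximizers lie in a bounded set. The rescaling $a\Psi((T-b\mathbf 1)/a)$, $a>0$, therefore fits them into any output interval required by $f$.

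Our lower bounds hold for a wider class.

**Definition III.1.** An *objective* consists of a set $\mathcal V$ of outputs, scores $s:\mathcal V\to\mathbb R^K$, and a rule $\mathrm{pred}:\mathcal V\to[K]$. The loss of output $v$ on label $y$ is $-s_y(v)$. The objective is *aligned* if $\mathrm{pred}(v)\in\arg\max_y s_y(v)$ for all $v$.

Label-free corrections are aligned, with $s(T)=T-\Psi(T)\mathbf 1$. So are the cross-entropy, label smoothing, the mean absolute error, and the losses of [10] and [11]. Backward and forward correction are not aligned in general.

Let $r(p,j)=\max_k p_k-p_j$ be the excess error of predicting $j$. Since maximizers need not exist, we call a sequence $v_n$ *maximizing at* $q$ if $\langle q,s(v_n)\rangle$ tends to its supremum over $\mathcal V$, which may be $+\infty$.

**Definition III.2.** The *worst-case excess error* $\rho$ of an objective is the supremum of $\limsup_n r(p,\mathrm{pred}(v_n))$ over all $p\in\Delta$ and all sequences maximizing at $N^\top p$. The objective is *tolerant* to $N$ if $\rho=0$.

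### B. Recovering the Clean Network

The correction in [1] recovers the clean output itself. Theorem III.3 shows that no label-free correction does so for any other noise.

**Theorem III.3.** *Let $K\ge3$, and let $f''$ be continuous, positive and non-constant on $(0,1)$. The following are equivalent:*

1. *For some $\Psi$, the output $f'(p)$ maximizes (1) at $q=N^\top p$ for every $p\in\Delta$ with positive entries.*
2. *$N$ has the form (2).*

The hypothesis holds for the Kullback–Leibler, GAN and shifted log generators used in [1]. From now on, we ask only for the correct prediction.

### C. Class-Wise Correction

A *class-wise rule* predicts an element of $\arg\max_j\phi_j(q_j)$, where each $\phi_j$ is continuous and strictly increasing. The posterior correction in [1] is $\phi_j(q_j)=q_j-e_j$. A separable term $\Psi(T)=\sum_j\psi_j(T_j)$ with differentiable, strictly convex $\psi_j$ also gives such a rule, through the stationarity equations $\psi_j'(T_j)=q_j$.

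**Theorem III.4.** *A class-wise rule that is Bayes optimal for every $p$ exists if and only if*

$$M=\operatorname{diag}(a)+\xi\mathbf 1^\top+\mathbf 1\zeta^\top$$

*for some $a\in(0,\infty)^K$ and $\xi,\zeta\in\mathbb R^K$. Necessity requires the rule to be defined and optimal only near the uniform posterior.*

Because $M\mathbf 1=\mathbf 1$, this family has at most $2K-1$ parameters. A correction for general noise must therefore couple the outputs.

### D. The Assignment Condition

Define the maximum cycle mean

$$\gamma(N)=\max\ \frac1m\sum_{t=1}^m\bigl(M_{i_ti_{t+1}}-M_{i_ti_t}\bigr),$$

where the maximum is over $m\ge2$ distinct classes $i_1,\dots,i_m$, with $i_{m+1}=i_1$. Decomposing permutations into cycles shows that $\gamma(N)\le0$ exactly when

$$\sum_i M_{ii}\ \ge\ \sum_i M_{i\pi(i)}\qquad\text{for every permutation }\pi. \tag{3}$$

Likewise, $\gamma(N)<0$ exactly when the identity is the only optimal permutation. Condition (3) can be checked in polynomial time. Let $\omega=\max_{i,j}M_{ij}-\min_{i,j}M_{ij}$.

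**Theorem III.5.** *Write $\gamma=\gamma(N)$.*

1. *If $\gamma>0$, every aligned objective has $\rho\ge\gamma/(3K\omega)$.*
2. *If $\gamma<0$, some label-free correction is tolerant to $N$.*
3. *If $\gamma\ge0$, then for every $\beta>\gamma$ some label-free correction has $\rho\le\beta$.*

*In particular, $\rho$ can be made arbitrarily small if and only if (3) holds, both among label-free corrections and among all aligned objectives.*

The set $\{\gamma<0\}$ is open and contains $I$, so it has the full dimension $K(K-1)$.

The lower bound rests on Lemma III.6. It shows that an aligned objective cannot oppose all of the noisy posteriors obtained by adding the same mass to different labels.

**Lemma III.6.** *Fix an aligned objective, a positive distribution $\mu$ on a finite set $\mathcal X$, any family of networks $v_\theta:\mathcal X\to\mathcal V$, and any real regularizer $R(\theta)$. Let $\emptyset\ne S\subseteq[K]$ and $\tau>0$, and suppose that $q^{(i)}=b+\tau\mathbf u_i\in\Delta$ for $i\in S$. For $g:\mathcal X\to S$, put*

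$$\mathcal J_g(\theta)=\sum_x\mu(x)\bigl\langle q^{(g(x))},s(v_\theta(x))\bigr\rangle-R(\theta).$$

*Then there are $g$ and a sequence $\theta_n$ with $\mathcal J_g(\theta_n)\to\sup_\theta\mathcal J_g(\theta)$ such that*

$$\mathrm{pred}(v_{\theta_n}(x))\notin S\setminus\{g(x)\}\qquad\text{for all }x\text{ and }n.$$

*Moreover, an exact maximizer of $\mathcal J_g$ can predict a class in $S\setminus\{g(x)\}$ at $x$ only if its score is tied with that of $g(x)$.*

Through this lemma, the bound in part 1 holds for every architecture, label-independent regularizer and finite input distribution.

### E. The Threshold at Noise Rate 1/2

The correction used for Theorem III.5 does not keep (1) concave. Theorem III.7 gives one that does, whenever each class keeps its label more than half of the time.

**Theorem III.7.** *Suppose that every noise rate is at most $\eta<1/2$. Let $L=4K/(1-2\eta)$ and*

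$$\Psi(T)=\frac L2\min_{\alpha\in\Delta}\|T-M\alpha\|_2^2 .$$

*Then each score $T_y-\Psi(T)$ is concave, bounded above, and has an $L$-Lipschitz gradient. Let $\mathrm{gap}(T,q)$ be the suboptimality of $T$ in (1). For every $p\in\Delta$, every $T$ and every $i\in\arg\max_jT_j$,*

$$r(p,i)\le 2L\,\mathrm{gap}(T,N^\top p).$$

*In particular, the correction is tolerant. Every maximizer $T^\diamond$ also determines the clean posterior, as $p=M^\top\nabla\Psi(T^\diamond)$.*

A common assumption, weaker than this bound on the noise rates, is that the true label is the most likely noisy label. Theorem III.8 shows that it does not suffice. For $0<\delta<1/8$, let

$$N_\delta=\begin{pmatrix}\frac12-\delta&\frac12-2\delta&0&3\delta\\[2pt] \frac12-2\delta&\frac12-\delta&3\delta&0\\[2pt] 0&\frac13&\frac23&0\\[2pt] \frac13&0&0&\frac23\end{pmatrix},\qquad \varepsilon=\frac{9\delta}{2+9\delta}.$$

**Theorem III.8.** *The matrix $N_\delta$ is invertible, its noise rates are at most $1/2+\delta$, and each diagonal entry is strictly the largest in its row and column. Under this noise:*

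1. *For every aligned objective, architecture, label-independent regularizer and finite input distribution, there is a clean posterior with Bayes accuracy $1-\varepsilon$ for which a maximizing sequence has accuracy at most $\varepsilon$.*
2. *There is a single distribution with two inputs and Bayes accuracy $1-\varepsilon$ on which every aligned objective, optimized over unrestricted networks, has a maximizing sequence with accuracy at most $1/2$.*

At a noise rate of $51\%$, part 1 gives accuracy below $4.4\%$, against a Bayes accuracy above $95.6\%$. Part 2 also covers terms chosen with knowledge of the distribution, such as those in [7], [8] that use the noisy label frequencies. Adding noise-free classes extends the example to every $K\ge4$.

### F. Comparison with Related Work

Table I places the results between the absence of correction and unrestricted correction.

**Table I.** Exact reach of each approach for $K\ge3$, over all clean posteriors.

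| Approach | Recovers | Condition on $N$ | Source |
|---|---|---|---|
| No correction | Bayes classifier | symmetric, rate below $(K-1)/K$ | [13] |
| Label-free, non-quadratic $f$ | clean network | uniform off-diagonal | [1] (if), Thm. III.3 (only if) |
| Class-wise | Bayes classifier | $N^{-1}$ is a positive diagonal plus row and column constants | Thm. III.4 |
| Label-free or aligned | Bayes error, arbitrarily closely | assignment condition (3) | Thm. III.5 |
| Unrestricted | Bayes classifier | invertible | [4], [5] |

To our knowledge, condition (3) is the first necessary and sufficient condition for this class of methods. Unlike the obstructions in [14] and [15], it persists with known noise and unrestricted models.

Several tools are borrowed. The potential in the proof of Theorem III.5 is a max-plus eigenvector [19], and cycle conditions play a similar role in Rochet's implementability theorem [20]. The function in Theorem III.7 and the decomposition of its gap are an instance of the convolutional Fenchel–Young construction of [18], which predicts from $\alpha$. The new step there is that the plain argmax of $T$ suffices. It adapts a classical argument on inverses of diagonally dominant matrices [21].

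## IV. Results on Specific Noise Models

We apply the theory to three transition matrices. All values are exact, and no networks are trained.

**Asymmetric CIFAR-10 noise.** In the standard model [4], *truck* becomes *automobile* with probability $\eta$, while *automobile*, *frog* and *ship* keep their labels.

**Proposition IV.1.** *For $0<\eta<1/2$, every rule $\arg\max_j\phi_j(q_j)$, with arbitrary functions $\phi_j$ and ties broken in a fixed order, has excess error at least $\eta/(6+\eta)$ at some posterior.*

For noise rates of $20\%$, $30\%$ and $40\%$, the bound is $1/31$, $1/21$ and $1/16$. The correction of Theorem III.7 has zero excess error in all three cases.

**Cyclic noise.** Let $K=3$ and $N=(1-\eta)I+\eta P$, with $P$ a cyclic shift. Then $M$ is a positive multiple of $(1-\eta)^2I-\eta(1-\eta)P+\eta^2P^2$. For $1/2<\eta<2/3$, every transposition satisfies (3), but a 3-cycle violates it. Pairwise checks are therefore insufficient, and failure does not require an ill-conditioned matrix.

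**Noise without a dominant diagonal.** Consider

$$N=\begin{pmatrix}0.3&0.2&0.5\\0.2&0.3&0.5\\0.5&0.5&0\end{pmatrix},\qquad M=\begin{pmatrix}5&-5&1\\-5&5&1\\1&1&-1\end{pmatrix}.$$

Class 3 is never labeled correctly. Nevertheless $\gamma=-1$, so a tolerant label-free correction exists. It cannot be concave.

**Proposition IV.2.** *For this $N$, no correction (1) with convex $\Psi$, convex domain and finite optimal values is tolerant.*

## V. Conclusions

In this paper, we determined the reach of the label-free correction of Novello and Tonello. Their noise model is maximal for recovering the clean network. For recovering the Bayes classifier, the limit is the assignment condition on $N^{-1}$, for which a dominant diagonal is neither necessary nor sufficient. We leave open the exact condition for concave corrections beyond noise rate $1/2$, and the exact optimal value of $\rho$ when $\gamma>0$.

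## Appendix: Proofs

### A. Proof of Theorem III.3

That 2 implies 1 is the result of [1]: under (2), the corrected objective equals $\lambda(\langle p,T\rangle-\sum_jf^*(T_j))$.

Assume 1, and let $F(p)$ be the optimal value at $N^\top p$. For interior points $p,p'$, optimality gives

$$\langle p'-p,Nf'(p)\rangle\le F(p')-F(p)\le\langle p'-p,Nf'(p')\rangle .$$

Hence $F$ is convex and has gradient $Nf'(p)$ along the simplex, so it is twice continuously differentiable. Its Hessian on zero-sum vectors is the form $w^\top N\operatorname{diag}(f''(p))\,w'$, which must be symmetric and positive semidefinite.

Take distinct $i,j,k$, and set $w=\mathbf u_i-\mathbf u_k$ and $w'=\mathbf u_j-\mathbf u_k$. Symmetry reads

$$c_if''(p_i)+c_jf''(p_j)+c_kf''(p_k)=0,$$

where $c_i=N_{ki}-N_{ji}$, $c_j=N_{ij}-N_{kj}$ and $c_k=N_{jk}-N_{ik}$. Exchanging $p_i$ with $p_j$ and subtracting gives

$$(c_i-c_j)\bigl(f''(p_i)-f''(p_j)\bigr)=0 .$$

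There are $x,y>0$ with $x+y<1$ and $f''(x)\ne f''(y)$. Otherwise any two values of $f''$ would both equal $f''(z)$ for small $z$. Since $K\ge3$, we may take $p_i=x$ and $p_j=y$, so $c_i=c_j$. Likewise $c_j=c_k$, and $f''>0$ forces all three to vanish.

Each column of $N$ is therefore constant off the diagonal. As the rows sum to one, $N=\lambda I+\mathbf 1e^\top$. The Hessian becomes $\lambda\operatorname{diag}(f''(p))$, so $\lambda\ge0$, and invertibility gives $\lambda>0$. ∎

### B. Proof of Theorem III.4

If $M$ has the stated form, then $p_j=a_jq_j+\zeta_j+\langle q,\xi\rangle$. Thus $\phi_j(q_j)=a_jq_j+\zeta_j$ is Bayes optimal.

Conversely, let $\bar q=N^\top\mathbf 1/K$. By invertibility, every $q$ near $\bar q$ with unit sum comes from a posterior near the uniform one. We use two observations.

First, for such $q$, every maximizer $j$ of $\phi_j(q_j)$ is Bayes optimal. Indeed, $j$ is the unique maximizer at $q+t(\mathbf u_j-\mathbf 1/K)$ for small $t>0$. It is therefore optimal there, and we let $t\to0$.

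Second, all the values $\phi_j(\bar q_j)$ are equal. Posteriors with unique mode $j$ accumulate at the uniform one, so each $j$ is a maximizer at $\bar q$ by continuity.

We can thus choose small $h_1,\dots,h_K>0$ such that $\phi_j(\bar q_j+h_j)$ does not depend on $j$. Put $H=\sum_jh_j$ and $q^{(k)}=\bar q+h-H\mathbf u_k$. The corresponding clean posterior is

$$p^{(k)}_j=\tfrac1K+(M^\top h)_j-HM_{kj}.$$

At $q^{(k)}$, every $j\ne k$ is a maximizer. Hence $p^{(k)}_j=m_k$ for all $j\ne k$, where $m_k=\max_jp^{(k)}_j$. Since $q^{(k)}\ne\bar q$, this posterior is not uniform, so $p^{(k)}_k<m_k$. Solving for $M_{kj}$ gives the stated form with

$$\xi_k=\frac{1/K-m_k}{H},\qquad \zeta_j=\frac{(M^\top h)_j}{H},\qquad a_k=\frac{m_k-p_k^{(k)}}{H}>0 .\qquad∎$$

### C. Proof of Lemma III.6

Only the terms $\tau\mu(x)s_{g(x)}(v_\theta(x))$ depend on $g$. For fixed $\theta$, they are maximized by any

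$$g_\theta(x)\in\arg\max_{i\in S}s_i(v_\theta(x)).$$

By alignment, we may take $g_\theta(x)=\mathrm{pred}(v_\theta(x))$ whenever this prediction lies in $S$.

Choose $\theta_n$ with $\mathcal J_{g_{\theta_n}}(\theta_n)\to\sup_{g,\theta}\mathcal J_g(\theta)$. There are finitely many maps $g$, so along a subsequence $g_{\theta_n}$ is a fixed map $g$. This subsequence is maximizing for $\mathcal J_g$ and has the required predictions.

An exact maximizer of this $\mathcal J_g$ attains the joint supremum. If it gave a class in $S$ a strictly larger score than $g(x)$ at some $x$, changing $g(x)$ to that class would exceed the supremum. ∎

### D. Proof of Theorem III.5

*A potential.* Give each edge $i\to k$, $i\ne k$, the weight $M_{ik}-M_{ii}-\gamma$. No cycle has positive weight, and some cycle has weight zero. Fix a vertex $o$ on that cycle, and let $d_i$ be the largest weight of a nonempty walk from $i$ to $o$. Then $d_i$ is finite and $d_o=0$. Splitting off the first edge gives

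$$\max_{k\ne i}\,(M_{ik}+d_k)=M_{ii}+d_i+\gamma\qquad\text{for every }i. \tag{4}$$

*Part 1.* Let $G_{ik}=M_{ik}+d_k$ and $G_0=\min_{i,k}G_{ik}$. Since $M\mathbf 1=\mathbf 1$, the sum $\sum_k(G_{ik}-G_0)$ does not depend on $i$. It is positive by (4), and we call it $1/\tau$.

Equation (4) and $\gamma\le\omega$ give $d_k-d_i\le2\omega$. The entries of $G$ therefore differ by at most $3\omega$, and $\tau\ge1/(3K\omega)$.

Define posteriors $p^{(i)}\in\Delta$ by $p^{(i)}_k=\tau(G_{ik}-G_0)$. Then

$$N^\top p^{(i)}=\tau\mathbf u_i+\tau N^\top(d-G_0\mathbf 1),$$

and the last term does not depend on $i$. By (4), $r(p^{(i)},i)=\tau\gamma$ for every $i$.

Apply Lemma III.6 with $S=[K]$. It gives a maximizing sequence that predicts $g(x)$ at each input $x$, where the clean posterior is $p^{(g(x))}$. Its excess error is $\tau\gamma\ge\gamma/(3K\omega)$. A single input, with unrestricted output and $R=0$, gives the bound on $\rho$.

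*Parts 2 and 3.* Take $\beta=0$ in part 2, so that $\beta\ge0$ and $\beta>\gamma$ in both parts. Set $c_i=-M_{ii}-d_i$ and

$$t^{(j)}=M\mathbf u_j+\beta\mathbf u_j+c,\qquad \Psi(T)=2\min_j\|T-t^{(j)}\|_\infty .$$

We have $t^{(j)}_j=\beta-d_j$, while (4) gives $t^{(j)}_i\le\gamma-d_j$ for $i\ne j$. Thus $j$ is the unique argmax of $t^{(j)}$.

If $t^{(j)}$ is nearest to $T$, at distance $z$, then

$$\langle q,T\rangle-\Psi(T)\le p_j+\beta q_j+\langle q,c\rangle-z,$$

with equality at $T=t^{(j)}$. Along a maximizing sequence, therefore, $z\to0$ and the nearest index $j$ eventually maximizes $p_j+\beta q_j$. The prediction is eventually this $j$. For every $k$, it satisfies $p_k-p_j\le\beta(q_j-q_k)\le\beta$. ∎

### E. Proof of Theorem III.7

Since $N_{ii}>\sum_{j\ne i}N_{ij}$, the matrix $N$ is invertible. Let $U=M\alpha$ be the Euclidean projection of $T$ onto $M\Delta$, and let $Z=T-U$. By the standard properties of the squared distance to a convex set, $\Psi$ is convex and its gradient $LZ$ is $L$-Lipschitz. Also,

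$$T_y-\Psi(T)=U_y+Z_y-\tfrac L2\|Z\|_2^2\le\max_{i,j}M_{ij}+\tfrac1{2L}.$$

Completing the square gives

$$\langle q,T\rangle-\Psi(T)=\langle p,\alpha\rangle+\frac{\|q\|_2^2}{2L}-\frac L2\Bigl\|Z-\frac qL\Bigr\|_2^2 .$$

This is at most $\max_jp_j+\|q\|_2^2/(2L)$. The bound is attained at $T=M\mathbf u_j+q/L$ for a mode $j$ of $p$, since $\Psi\le\|q\|_2^2/(2L)$ there. Hence

$$\mathrm{gap}(T,q)=\sum_j\alpha_j\,r(p,j)+\frac L2\Bigl\|Z-\frac qL\Bigr\|_2^2. \tag{5}$$

At a maximizer, $\nabla\Psi=LZ=q$, which proves the last claim.

If $\|Z\|_2>2/L$, then (5) and $\|q\|_2\le1$ give $\mathrm{gap}\ge1/(2L)$. The bound follows because $r\le1$.

Otherwise, any two entries of $Z$ differ by at most $2\sqrt2/L<3/L$. Let $U_+$ and $U_-$ be the largest and smallest entries of $U$. Since $i$ maximizes $T$, we have $U_i\ge U_+-3/L$.

Each entry of $\alpha=NU$ is an average of entries of $U$, so $U_+\ge\max_j\alpha_j\ge1/K$. At an index $k$ with $U_k=U_-$,

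$$0\le\alpha_k\le(1-\eta)U_-+\eta U_+,$$

and therefore $U_-\ge-U_+$. It follows that

$$\alpha_i\ge(1-\eta)U_i+\eta U_-\ge(1-2\eta)U_+-\frac3L\ge\frac1L .$$

Now (5) gives $\mathrm{gap}\ge r(p,i)/L$. ∎

### F. Proof of Theorem III.8

The noise rates and the dominance follow by inspection. On vectors $(x,x,y,y)$ and $(x,-x,y,-y)$, the matrix $N_\delta$ acts with determinants $2/3-3\delta$ and $-\delta/3$, respectively. It is therefore invertible.

Consider the clean posteriors

$$p^{(1)}=(0,\,1-\varepsilon,\,0,\,\varepsilon),\qquad p^{(2)}=(1-\varepsilon,\,0,\,\varepsilon,\,0).$$

Direct multiplication gives, for $i=1,2$,

$$N_\delta^\top p^{(i)}=\frac{(1-2\delta,\ 1-2\delta,\ 6\delta,\ 6\delta)+\delta\,\mathbf u_i}{2+9\delta}.$$

At $p^{(i)}$, the Bayes class is $3-i$, with accuracy $1-\varepsilon$. Every other class has accuracy at most $\varepsilon$. Lemma III.6 with $S=\{1,2\}$ gives a maximizing sequence that never predicts the Bayes class. This proves part 1.

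For part 2, take two equally likely inputs with posteriors $p^{(1)}$ and $p^{(2)}$. Unrestricted networks optimize the two outputs separately. By the lemma for a single input, one of them has a maximizing sequence with accuracy at most $\varepsilon$. At the other, the accuracy is at most $1-\varepsilon$. ∎

### G. Proof of Proposition IV.1

On the classes (*truck*, *automobile*, *frog*, *ship*), take

$$p=\frac{(0,\ 2+2\eta,\ 2+\eta,\ 2-2\eta)}{6+\eta},\qquad p'=\frac{(2,\ 2,\ 2+\eta,\ 0)}{6+\eta}.$$

Both noisy posteriors give $(2+2\eta)/(6+\eta)$ to *automobile* and $(2+\eta)/(6+\eta)$ to *frog*. The rule therefore ranks these two classes identically at $p$ and $p'$. The Bayes class is *automobile* at $p$ and *frog* at $p'$, each with margin $\eta/(6+\eta)$, so the rule misses one of them. ∎

### H. Proof of Proposition IV.2

Suppose that such a correction is tolerant, and let $\Phi(q)$ be its optimal value. For $|t|\le0.04$, the posterior $(0.4+10t,\,0.4-10t,\,0.2)$ gives $q_t=(0.3+t,\,0.3-t,\,0.4)$. The function $t\mapsto\Phi(q_t)$ is finite and convex, hence continuous at $0$.

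For small $t>0$, tolerance provides an output $T$ that is within $t$ of optimal at $q_t$ and has $T_1\ge T_2$. Evaluating it at $q_{0.04}$ gives

$$(0.04-t)(T_1-T_2)\le\Phi(q_{0.04})-\Phi(q_t)+t .$$

Thus $T_1-T_2$ stays bounded as $t\downarrow0$, and these outputs form a maximizing sequence at $q_0$. Taking $t<0$ gives another one, with $T_2\ge T_1$.

By concavity, convex combinations of the two sequences give a maximizing sequence at $q_0$ with $T_1=T_2$. By tolerance, it eventually has $T_3\le T_1=T_2$.

Let $q'=N^\top\mathbf u_3=(0.5,0.5,0)$. Then

$$\langle q_0-q',T\rangle=0.2\,(2T_3-T_1-T_2),$$

so the last sequence shows that $\Phi(q')\ge\Phi(q_0)$.

A maximizing sequence at $q'$ eventually predicts class 3. By the same identity, its value at $q_0$ is then at least its value at $q'$. It is therefore also maximizing at $q_0$, where class 3 is not Bayes optimal. This contradicts tolerance. ∎
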